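# The Cost of Node Regression on Latent Position Random Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Node regression asks for the label of one node of a graph when the labels of the other nodes are known. In a Latent Position Model, averaging over the neighbors is cheap but can be far from optimal, and reconstructing the latent positions is accurate but expensive. We determine the whole tradeoff between cost and accuracy. For every budget of neighbor, edge and label queries, we find the minimax risk up to logarithmic factors. The result holds for smooth links in every dimension and at every length-scale, as soon as the degrees are a positive power of the number of nodes.

The optimal risk is attained by a local averaging estimator that knows neither the link function nor the latent dimension, and that runs in time nearly linear in its budget. The matching lower bounds hold for all adaptive algorithms and use no hardness assumption. They show that one latent dimension is as costly as two, and that in sparse graphs there is a polynomially long range of budgets over which further computation does not help.

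## 1 Introduction

Consider a graph on the nodes $0,1,\dots,n$, in which every node except $0$ carries a real label. We want to predict the missing label. Gjorgjevski, Keriven, Barthelmé and De Castro (2024) studied this problem for the **Latent Position Model** (LPM). There the edges and the labels both depend on hidden positions, and edges typically join nodes within a **length-scale** $h$ of each other.

They analyzed two estimators. The Graphical Nadaraya-Watson estimator (GNW) averages the labels of the neighbors. It behaves like a kernel estimator whose bandwidth is forced to equal $h$, so it is suboptimal in the *under-averaging* regime $h\ll\tau_\star$ and in the *over-averaging* regime $h\gg\tau_\star$, where $\tau_\star$ is the optimal bandwidth. The Estimated Nadaraya-Watson estimator (ENW) first recovers the latent distances. It attains the classical rate in some instances of both regimes, but it processes the whole graph. Their conclusion asks for minimax negative results and points to a tension between running time and statistical performance.

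We ask: *what is the smallest risk that any algorithm can achieve after $T$ accesses to the data?* Theorem 4 gives the answer for every $T$. It has three consequences.

**Optimal prediction does not require reconstruction.** In dimension $d\ge2$ and in the over-averaging regime, the classical rate costs about $nh^d$ operations whenever it is attainable. If nearby nodes are linked with constant probability, this is the degree of one node. Up to logarithms, the optimal estimator is then as cheap as GNW.

**Dimension one is exceptional.** For $d=1$, every algorithm must pay an additional factor $h/\tau_\star$.

**Sparse graphs have a plateau.** The risk first decreases like $1/T$, until it reaches the squared bias of GNW. It then stays at that level until the budget is large enough to find many cycles in the graph.

### 1.1 Background on the Latent Position Model

The LPM goes back to Hoff et al. (2002). Our latent space is the flat torus $Q=\mathbb R^d/\mathbb Z^d$, with distance $\|x-z\|$. The upper bound also holds on $[0,1]^d$, with the same proof. The positions $x_0,\dots,x_n$ are i.i.d. with density $p$. Given the positions, the edges are independent, with

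$$\mathbb P(A_{ij}=1\mid x_i,x_j)=\alpha W(x_i,x_j).$$

The amplitude $\alpha\in(0,1]$, the length-scale $h\in(0,1]$ and the link $W$ may depend on $n$. Fix a constant $\kappa\ge1$ and put $\rho(x,x')=\min\{1,\|x-x'\|/h\}$.

**Assumption 1 (Density).** $1/\kappa\le p\le\kappa$.

**Assumption 2 (Link).** $W:Q\times Q\to[0,1]$ is symmetric and $C^2$, and for all $x,x',z\in Q$:

1. $W(x,x)\ge1/\kappa$;
2. the partial derivatives of order $s\in\{0,1,2\}$ of $W$ at $(x,z)$ are at most $\kappa h^{-s}e^{-\|x-z\|/(\kappa h)}$ in absolute value;
3. $\sup_{z}|W(x,z)-tW(x',z)|\ge\rho(x,x')/\kappa$ for every $t>0$.

The last condition says that distinct positions have distinct connection profiles. The link need not be radial or monotone. The assumption holds, for small $h$, for every $C^2$ link $K(\|x-z\|/h)$ with $K$ fixed, compactly supported and positive at $0$. It also holds for every $h\le1$, with a constant $\kappa_0(d)$, for the **Gaussian link**

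$$W(x,z)=\frac{\varphi_h(x-z)}{2\varphi_h(0)},\tag{1}$$

where $\varphi_h$ is the density of $\mathcal N(0,h^2I_d)$ modulo $\mathbb Z^d$. Both facts are checked in Appendix C.

**Assumption 3 (Labels).** We have $y_i=f(x_i)+\epsilon_i$ for $1\le i\le n$, where $|f|\le1$ and $|f(x)-f(z)|\le L\|x-z\|^a$ with $0<a\le1$. Given the positions and the graph, the $\epsilon_i$ are independent, centered and sub-Gaussian with variance proxy $1$.

### 1.2 Framework and Notation

An estimator knows $n$ and accesses the data through three kinds of queries:

- a *neighbor query* at $i$ returns an independent uniform neighbor of $i$, or reports that there is none;
- an *edge query* at $(i,j)$ returns $A_{ij}$;
- a *label query* at $i\neq0$ returns $y_i$.

Queries may be adaptive and randomized, and may name any nodes. This covers algorithms that read the adjacency matrix, as well as neighbor sampling as used in Graph Neural Networks (Hamilton et al., 2017). We write

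$$N=nh^d,\qquad D=\alpha N,\qquad \tau_\star=n^{-\frac1{2a+d}},\qquad \bar d=\max\{d,2\}.$$

Up to constants, $N$ is the number of nodes within one length-scale of a point, and $D$ is the degree. Throughout we assume that $D\ge n^\nu$ for a fixed, arbitrarily small $\nu>0$, and that $n$ is large.

Constants $c,C$, and those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $d,a,L,\kappa,\nu$. We put $\lambda=\lceil\log^2n\rceil$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-k})$ for every $k$. Union bounds over polynomially many such events are used without comment.

### 1.3 The Risk under a Budget

Define

$$\mathcal R^\star(T)=\inf_{\hat f}\ \sup\ \mathbb E\big[(\hat f-f(x_0))^2\big].$$

The infimum is over estimators making at most $T$ queries. The supremum is over all models satisfying Assumptions 1–3 with the given $n,\alpha,h$. The **effective budget** is

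$$T_e=\min\Big\{T,\ \alpha T+\frac{T^2}{N}\Big\},$$

and we set

$$\psi(T)=\frac1T+n^{-\frac{2a}{2a+d}}+\Big(\frac{h^2}{D}\Big)^{a}+h^{2a}\big(1+h^{2a}T_e\big)^{-\frac{2a}{2a+\bar d}}.\tag{2}$$

**Theorem 4 (Risk at every budget).** *Let $\kappa\ge\kappa_0(d)$. For all large $n$, all $\alpha,h\in(0,1]$ with $D\ge n^\nu$, and all $T\in\{1,2,\dots,\infty\}$,*

$$(\log n)^{-C}\,\psi(T)\ \le\ \mathcal R^\star(T)\ \le\ (\log n)^{C}\,\psi(T).$$

The first term of (2) comes from reading at most $T$ labels. The second is the classical rate (Stone, 1982). The third comes from the uncertainty about $x_0$ that remains when the whole graph is known. The fourth term is our main subject. It is the price of averaging over a region smaller than a graph neighborhood. Roughly speaking, $T_e$ is the number of independent cycles that $T$ queries can expose.

Two properties of (2) will be used. For $s\ge1$ we have $\psi(T/s)\le s^2\psi(T)$, so logarithmic factors can be moved from the budget to the risk. For $T\ge n^2$ the first and fourth terms are dominated by the second, so these two terms need only be studied for $T\le n^2$.

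### 1.4 Related work

The optimal instances of ENW in Gjorgjevski et al. (2024) rest on the reconstruction methods of Arias-Castro et al. (2021), Dani et al. (2021) and Giraud et al. (2021). Huang et al. (2025, 2026) reconstruct distances on general manifolds. All these methods recover the geometry of the whole graph. Mao et al. (2021) prove the consistency of a local node regression method based on common neighbors. We know of no earlier result that determines the risk of node regression in this model as a function of its cost.

Our estimator combines several existing ideas. Comparing two nodes through their common neighbors with third nodes is the basis of Zhang et al. (2017), and Borgs et al. (2017) use longer paths in sparse graphs. Huang et al. (2025) observed that coarse reference sets measure small distances up to a constant factor. Successive halving is due to Karnin et al. (2013), and running it from several starting sizes to Li et al. (2018). LeJeune et al. (2019) use adaptive sampling to find nearest neighbors among observed vectors. The final selection rule is that of Goldenshluger and Nemirovski (1997).

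Birthday arguments for graph queries go back to Goldreich and Ron (2002), and Kaufman et al. (2004) combine edge and neighbor queries. Collisions of random walks underlie sublinear clustering oracles (Gluch et al., 2021; Kapralov et al., 2026), for which Chiplunkar et al. (2018) give lower bounds. These works concern discrete properties and partitions. Here positions must be resolved at a vanishing fraction of the length-scale. The lower bound must therefore remain sharp after polynomially many collisions have been seen.

### 1.5 Outline

Section 2 constructs the estimator and bounds its risk. Section 3 gives the lower bounds and discusses the resulting regimes. The remaining proofs are in the Appendix.

## 2 The Tournament Nadaraya-Watson (TNW) estimator

TNW selects nodes close to $0$ and averages their labels. Candidates are compared roughly at first, and more precisely as their number decreases.

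### 2.1 Construction

Fix $T\le n^2$ and $\ell=\lceil2/\nu\rceil+2$. A **jump** from $i$ is the endpoint of a fresh $\ell$-step random walk from $i$. The sizes $m,M$ below are powers of two. If a step cannot be carried out, the estimator returns $0$.

**Step 1: landmarks.** Run $\lambda$ chains of $\lambda$ successive jumps from node $0$. Let $Z$ be the set of all endpoints other than $0$.

**Step 2: similarities.** Draw $\lambda T$ neighbors of $0$. If more than $T$ of them are distinct, use *edge mode*. Otherwise use *walk mode*. The similarity $\hat G_t(i,b)$ between a node $i\notin Z$ and a landmark $b\in Z$ is computed from $t$ fresh samples as follows.

- In edge mode, draw $t$ neighbors $J_1,\dots,J_t$ of $b$ and average the values $A_{iJ_s}$.
- In walk mode, draw $t$ jumps $J_1,\dots,J_t$ from $i$ and average the values $\mu_b(J_s)$. Here $\mu_b$ is the empirical distribution of $T$ jumps from $b$, computed once.

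The operation $\mathrm{Keep}(S,m)$ takes $t=\lceil T/m\rceil$ and gives each $i\in S$ the score

$$\max_{b\in Z}\big|\hat G_t(i,b)-\hat G_t(0,b)\big|.$$

It returns the $m$ nodes of smallest score, or all of $S$ if $|S|\le m$.

**Step 3: tournaments.** For each $M\le T$, make $M$ jumps from $0$. Let $S^M_M$ be the set of endpoints outside $Z\cup\{0\}$, and put

$$S^M_m=\mathrm{Keep}(S^M_{2m},m),\qquad m=M/2,\ M/4,\ \dots,\ 1.$$

**Step 4: exploration.** Give every node $\lambda$ outgoing arcs, which are independent jumps drawn only when needed. Run a breadth-first search from $0$ along these arcs, until $T$ other nodes are found or the search ends.

**Step 5: averaging.** For each $m\le\min\{T,n/\lambda\}$, consider the pool $\bigcup_{M\ge m}S^M_m$. If it has at least $m$ nodes, let $S_m=\mathrm{Keep}(\text{pool},m)$. Otherwise let $S_m$ consist of the first $m$ nodes found in Step 4.

Let $I_m$ be the interval of radius $2\sqrt{\lambda/m}$ around the average label of $S_m$. Take the largest $m$ for which $I_1\cap I_2\cap I_4\cap\dots\cap I_m$ is nonempty. Return a point of this intersection, clipped to $[-1,1]$.

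The procedure uses only $n$, $T$ and $\nu$. It does not use $W,p,\alpha,h,d,a$ or $L$.

### 2.2 Risk of TNW

**Theorem 5 (Upper bound).** *Under Assumptions 1–3, TNW makes $O(\lambda^3T)$ queries, runs in time $T(\log n)^{O(1)}$, and has risk at most $\lambda^C\psi(T)$.*

The proof rests on two lemmas, proved in Appendix A. Write $\rho_i=\rho(x_i,x_0)$ and $\eta=\sqrt{\lambda/D}$.

**Lemma 6 (Comparisons).** *There is $C_1\ge1$ such that w.o.p., in every call $\mathrm{Keep}(S,m)$, if $j$ is kept and $i$ is discarded then*

$$\rho_j\le C_1\big(\rho_i+\eta+\lambda\sqrt{m/T_e}\big).$$

**Lemma 7 (Radius of the selected sets).** *W.o.p., for every $m$ in Step 5, the set $S_m$ has $m$ nodes, all within distance $\lambda^Cr(m)$ of $x_0$, where*

$$r(m)=(m/n)^{1/d}+h\min\big\{1,\ D^{-1/2}+(m/T_e)^{1/\bar d}\big\}.$$

**Proof of Theorem 5.** We have $|Z|\le\lambda^2$. Step 3 makes $O(\log^2n)$ calls of $O(\lambda^2T)$ queries each. Step 5 makes $O(\log n)$ calls of $O(\lambda^2T\log n)$ queries each. The other steps use $O(\lambda^2T)$ queries. Sorting and table lookups add logarithmic factors to the time.

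Write $\psi=\psi(T)$. We claim that $r(1/\psi)^{2a}\lesssim\psi$. The second and third terms of (2) give $(n\psi)^{-2a/d}\le\psi$ and $h^{2a}D^{-a}\le\psi$. If $h^{2a}T_e\le1$, the fourth term gives $h^{2a}\le2\psi$. Otherwise it gives $T_e\psi\ge\frac12(h^{2a}T_e)^{\bar d/(2a+\bar d)}$, and hence $h^{2a}(T_e\psi)^{-2a/\bar d}\lesssim\psi$. This proves the claim.

Let $m_\star$ be the largest power of two below $\lambda^{-C'}/\psi$, for a large constant $C'$. If there is none, the trivial bound $4$ on the risk suffices. Otherwise $m_\star\le\min\{T,n/\lambda\}$. Since $r$ is increasing, the claim and Lemma 7 show that for every $m\le m_\star$ the average of $f$ over $S_m$ is within $\sqrt{\lambda/m}$ of $f(x_0)$.

The sets $S_m$ are built without reading labels, so w.o.p. the average noise on $S_m$ is also at most $\sqrt{\lambda/m}$ in absolute value. Then $f(x_0)\in I_m$ for all $m\le m_\star$. The selected point therefore lies in $I_{m_\star}$, and the squared error is at most $16\lambda/m_\star\le\lambda^C\psi$. The exceptional event contributes $O(1/n)$. ∎

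Running TNW with $T/(C\lambda^3)$ in place of $T$, or returning $0$ if this is below $1$, gives the upper bound of Theorem 4.

## 3 Lower bounds for all adaptive estimators

In this section the density is uniform, and $y_i\in\{-1,1\}$ has conditional mean $f(x_i)$. This noise satisfies Assumption 3. Let $\psi_0(T)$ be (2) with $T_e$ replaced by $T$.

**Theorem 8 (Lower bound).** *Consider an estimator that makes at most $T$ queries and may know $W,\alpha,h$.*

*(a) For every link satisfying Assumption 2, its worst-case risk over $f$ is at least $\lambda^{-C}\psi_0(T)$.*

*(b) For the Gaussian link, its worst-case risk over $f$ is at least $\lambda^{-C}\psi(T)$.*

Part (b) completes Theorem 4. Part (a) shows that TNW is optimal for each individual link when $\alpha\asymp1$ or $T\ge N$.

### 3.1 Test functions

Let $q\ge1$ be an integer and $\gamma=cq^{-a}\le1/4$. The **waves** are the two functions $f_\pm(x)=\pm\gamma\cos(2\pi qx^{(1)})$.

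For the second family, let $\chi(t)=\big(\sin(\pi qt)/(q\sin\pi t)\big)^2$ be the normalized Fejér kernel. For $k\in(\mathbb Z/q\mathbb Z)^d$ put $\chi_k(x)=\prod_s\chi(x^{(s)}-k_s/q)$. These are nonnegative trigonometric polynomials of degree less than $q$ in each variable. They sum to $1$, and each has integral $q^{-d}$. The **bumps** are

$$f_\omega(x)=\gamma\cos(4\pi qx^{(1)})\sum_k\omega_k\chi_k(x),\qquad\omega_k\in\{-1,1\}.$$

Given $x_0$, a *pair of bumps* $f_\pm$ consists of two such functions that differ only in the sign at the grid point $k/q$ nearest to $x_0$. For this $k$ we have $\chi_k(x_0)\ge(2/\pi)^{2d}$, and

$$\int(f_+-f_-)^2\le4\gamma^2q^{-d}.\tag{3}$$

Waves and bumps are bounded by $\gamma$, and by Bernstein's inequality their gradients are $O(q\gamma)$. They thus satisfy Assumption 3 for small $c$. Each has at most $(6q)^d$ frequencies, and every frequency has first coordinate at least $q$ in absolute value.

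Averaging Le Cam's two-point inequality over $x_0$ and over uniform signs gives the following principle, for either family.

> **(P)** If, given any $x_0$, the laws of the output under the two members of any pair are within total variation $1/2$, then the worst-case risk is $\gtrsim q^{-2a}$.

Write $\mathsf H^2(P,P')=\frac12\int(\sqrt{dP}-\sqrt{dP'})^2$. We use two elementary facts about this distance.

*Chain rule.* Suppose that two laws of a finite sequence have conditional laws at step $t$, given the same past, at squared distance at most $\varepsilon_t$. The number $\varepsilon_t$ may depend on the past. If always $\sum_t\varepsilon_t\le\varepsilon$, then the two laws have $\mathsf H^2\le\varepsilon$, and so total variation at most $\sqrt{2\varepsilon}$. This follows by induction on the length, since the affinity $1-\mathsf H^2$ is at least $(1-\varepsilon_1)(1-\varepsilon+\varepsilon_1)\ge1-\varepsilon$.

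*One edge.* A nonnegative $C^2$ function $g$ on a torus satisfies $\|\nabla g\|^2\le2g\sup\|\nabla^2g\|$. Applied to $W$ and $1-W$, this gives

$$\mathsf H^2\big(\mathrm{Ber}(W(x,z)),\mathrm{Ber}(W(x',z'))\big)\lesssim\frac{\|x-x'\|^2+\|z-z'\|^2}{h^2}.\tag{4}$$

For the fourth term of (2) we use bumps when $d\ge2$ and waves when $d=1$. In both cases the unit of information is

$$\zeta=\gamma^2(qh)^{-\bar d}.$$

For $d=1$, revealing the positions would give away more than this. We reveal a displaced position instead. Under $f_\pm$, for a node with position $x$ and label $y$, put

$$u=x\pm y\Delta\sin(2\pi qx),\qquad\Delta=\frac{\gamma}{2\pi q}.\tag{5}$$

For fixed $y$ this is an increasing bijection of $\mathbb R$. It fixes the multiples of $1/q$, moves points by at most $\Delta$, and satisfies $du=(1+yf_\pm(x))\,dx$. It therefore removes the signal from the labels and turns it into a small displacement of the nodes, with $(\Delta/h)^2\le\zeta$.

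**Lemma 9 (Information per query).** *Let $W$ satisfy Assumption 2, let $T\le n^2$, and let $q$ be a multiple of $\lceil1/h\rceil$. Given $x_0$, the laws of the output under $f_+$ and $f_-$ are within total variation $C\sqrt{\lambda^{d+1}T\zeta}+o(1)$.*

The proof is in Appendix B.

### 3.2 Only cycles carry information

To replace $T$ by $T_e$, we compare the graph with a **tree experiment**. It starts from an unlabelled root at a point of $\mathbb R^d$ above $x_0$, and offers two operations.

- $\mathrm{Spawn}(v)$ creates a child of $v$, displaced from it by an independent $\mathcal N(0,h^2I_d)$ vector, and returns the label of the child.
- $\mathrm{Test}(v,v')$ returns an independent $\mathrm{Ber}(W(x_v,x_{v'}))$ variable, for the Gaussian link.

The functions $f$ and $W$ are extended periodically, and positions are not shown.

**Lemma 10 (Simulation).** *Consider the Gaussian link and $T\le N/\lambda$. Given $x_0$, the output of a $T$-query estimator can be simulated within total variation $1/10$ by a strategy for the tree experiment. The strategy does not depend on $f$, and it uses at most $n^5$ spawns and at most $C\lambda T_e$ tests.*

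The proof is in Appendix B. The next lemma is the core of the lower bound. It says that the labels returned by the spawns, however numerous, are useless without tests.

**Lemma 11 (Information per test).** *Let $qh\ge\lambda$ and $q\le n^2$. For any strategy with at most $n^5$ spawns and $J\le n^2$ tests, the laws of the observations under $f_+$ and $f_-$ are within total variation $C\sqrt{J\zeta}+o(1)$.*

**Proof.** We condition on the random seed of the strategy, and enrich its history by revealing some positions. The root is revealed from the start. Before a test, we treat its two arguments in turn. For an argument $v$, we first reveal the deepest ancestor of $v$ that has a revealed descendant, and then $v$ itself. Here a vertex counts as its own ancestor and descendant.

At most $4J$ vertices are revealed in this way. At all times, the revealed set is closed under lowest common ancestors. Consequently, *each connected component of hidden vertices has at most one revealed child*, since two such children would have their lowest common ancestor in the component.

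Let $\mathbb P_0$ be the law for $f=0$. Under $\mathbb P_0$ the labels are independent of the positions, and tests involve only revealed vertices. Given a history $\mathcal H$, the hidden positions therefore follow the Gaussian law of the tree conditioned on the revealed positions.

**Hidden labels cancel.** We claim that for $f=f_\pm$, uniformly in $\mathcal H$,

$$\mathbb E_0\Big[\prod_{v\text{ hidden}}\big(1+y_vf(x_v)\big)\,\Big|\,\mathcal H\Big]=1+O(n^{-10}).\tag{6}$$

Fix a nonempty set $I$ of hidden vertices and a frequency $k_v$ of $f$ for each $v\in I$. Put $X=\sum_{v\in I}k_v^{(1)}x_v^{(1)}$. The precision form of the hidden first coordinates is $h^{-2}\sum_{v\sim v'}(g_v-g_{v'})^2$, where the sum runs over tree edges and $g$ vanishes on revealed vertices. By Cauchy–Schwarz, every such $g\neq0$ gives

$$\mathrm{Var}_0(X\mid\mathcal H)\ge h^2\,\frac{\big(\sum_{v\in I}k_v^{(1)}g_v\big)^2}{\sum_{v\sim v'}(g_v-g_{v'})^2}.$$

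Take $g_v=\operatorname{sign}k_v^{(1)}$ on $I$, and let every other hidden vertex copy the value of its parent. The numerator is at least $q^2|I|^2$. In the denominator, the edges from $I$ to its parents contribute at most $4|I|$. Any other nonzero term equals $1$ and comes from the revealed child of a hidden component that meets $I$. There are at most $|I|$ of these. The variance is thus at least $q^2h^2|I|/5$.

The coordinates are independent, so

$$\Big|\mathbb E_0\big[e^{2\pi\mathrm i\sum_{v\in I}k_v\cdot x_v}\mid\mathcal H\big]\Big|\le e^{-2\pi^2q^2h^2|I|/5}\le e^{-\lambda^2|I|}.$$

Expand the product in (6) over subsets $I$, and expand $f$ in Fourier series. The nonempty subsets contribute at most $\sum_{s\ge1}\big(n^5(6q)^de^{-\lambda^2}\big)^s$. This proves (6).

**The conditional laws.** By (6), the density of a history under $f$ with respect to $\mathbb P_0$ is

$$\big(1+O(n^{-10})\big)\prod_{v\text{ revealed},\ v\ne\text{root}}\big(1+y_vf(x_v)\big).$$

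Under $\mathbb P_0$, a hidden position has conditional law $\mathcal N(\bar x,s^2I_d)$ with $s^2\ge h^2/2$. The mean $\bar x$ is a convex combination of at most two revealed positions. The weights and $s$ depend only on the tree and on which vertices are revealed.

Let $\phi_s$ be the density of $\mathcal N(0,s^2I_d)$. Taking ratios of successive densities, we find the following conditional laws under $f$, up to factors $1+O(n^{-10})$.

- A new label is uniform on $\{-1,1\}$.
- A newly revealed position has density $\phi_s(x-\bar x)(1+y_vf(x))$.
- A test has law $\mathrm{Ber}(W(x_v,x_{v'}))$.

Summed over all steps, the error factors contribute $o(1)$ to the chain rule.

**Bumps.** Tests have the same conditional law under $f_+$ and $f_-$. The periodization of $\phi_s$ is $O(h^{-d})$. By (3), each revealed position therefore costs $\mathsf H^2\lesssim h^{-d}\gamma^2q^{-d}=\zeta$.

**Waves.** Here $d=1$. For each revealed vertex other than the root, we record $u_v$ from (5) in place of $x_v$. Under each hypothesis this is a bijective recoding of the history, and it leaves the observations of the strategy unchanged.

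By the change of variables, a new $u_v$ has density $\phi_s(u-\bar u+\beta_\pm(u))$. Here $\bar u$ is the corresponding convex combination of recorded values, which is the same under both hypotheses, and $|\beta_\pm|\le2\Delta\le h$. This step costs

$$\mathsf H^2\lesssim\Delta^2\int\sup_{|\beta|\le2\Delta}\big|(\sqrt{\phi_s})'(u+\beta)\big|^2\,du\lesssim\frac{\Delta^2}{h^2}\le\zeta.$$

Given the recorded values, the arguments of a test move by at most $2\Delta$ between the two hypotheses. By (4), a test also costs $O(\zeta)$.

In both cases the chain rule gives $\mathsf H^2\lesssim J\zeta+o(1)$. ∎

**Proof of Theorem 8.** We bound the risk from below by each term separately.

*First term.* Take the constant functions $\pm c/\sqrt T$. Only label queries depend on the sign, and each costs $\mathsf H^2\lesssim c^2/T$. The chain rule and the two-point inequality give a risk $\gtrsim1/T$.

*Second term.* Use bumps and reveal all positions, labels and edges. By (3), $\mathsf H^2\lesssim n\gamma^2q^{-d}$. Apply (P) with $q=\lceil C/\tau_\star\rceil$.

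*Third term.* Let $f$ be the wave $f_+$ with $q=\lceil\lambda^d\sqrt D/h\rceil$. Generate $x_0$ by drawing a uniform point $x$ and choosing fairly between $x$ and $x+e_1/(2q)$. The two choices give opposite values of $f$.

Reveal $x$ and all other positions. Only the edges at node $0$ depend on the choice. By (4) and joint convexity of $\mathsf H^2$, each node within $\lambda h$ of $x$ contributes $O(\alpha/(qh)^2)$. The other nodes contribute $o(1)$ in total. Hence $\mathsf H^2\lesssim\lambda^dD/(qh)^2+o(1)=o(1)$, and the risk is $\gtrsim q^{-2a}\ge\lambda^{-C}(h^2/D)^a$.

*Fourth term.* We may assume $T\le n^2$. For $T'\in\{T,T_e\}$, let $q$ be the smallest multiple of $\lceil1/h\rceil$ with

$$qh\ge\lambda^2(1+h^{2a}T')^{1/(2a+\bar d)}.$$

Then $T'\zeta\lesssim\lambda^{-2\bar d}\le\lambda^{-d-2}$ and $q^{-2a}\gtrsim\lambda^{-4}h^{2a}(1+h^{2a}T')^{-2a/(2a+\bar d)}$.

With $T'=T$, Lemma 9 and (P) prove (a). If $T>N/\lambda$, then $T_e\ge T/\lambda$ and (b) follows from (a). If $T\le N/\lambda$, take $T'=T_e$, for which $q\le n^2$. Lemmas 10 and 11 bound the total variation by $1/5+o(1)$, and (P) proves (b). ∎

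### 3.3 Discussion

Solving $\psi(T)\approx\tau_\star^{2a}$ for $T$ gives the cost of the classical rate.

**Corollary 12 (Cost of the classical rate).** *Up to logarithmic factors, the rate $n^{-2a/(2a+d)}$ is attainable if and only if $h/\sqrt D\le\tau_\star$. In that case the smallest sufficient budget is as follows, for any fixed $\varepsilon>0$.*

| Regime | Budget |
|---|---|
| $h\le\tau_\star$ | $n\tau_\star^d$ |
| $h\ge n^\varepsilon\tau_\star$ and $d\ge2$ | $nh^d$ |
| $h\ge n^\varepsilon\tau_\star$ and $d=1$ | $nh^2/\tau_\star$ |

Indeed, in the first regime only the constraint $T\ge\tau_\star^{-2a}=n\tau_\star^d$ is active. In the others the fourth term requires $T_e\ge N(h/\tau_\star)^{\bar d-d}$. We always have $T_e\le T$, with equality once $T\ge N$.

The exponent $\bar d$ has a simple meaning. Finding a node within distance $\tau$ of $x_0$ takes $(h/\tau)^d$ candidates, and confirming that it is that close takes $(h/\tau)^2$ edges. Search dominates for $d>2$, and confirmation dominates for $d=1$.

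The plateau occurs for $h\ge\tau_\star$ and

$$h^{-2a}\le T\le\min\big\{h^{-2a}/\alpha,\ \sqrt{Nh^{-2a}}\big\},$$

where $\psi(T)\asymp h^{2a}$. For example, take $d=2$, $a=1$, $h=n^{-0.1}$ and $\alpha=n^{-0.4}$, so that the graph has about $n^{1.4}$ edges. The optimal risk is $1/T$ up to $T=n^{0.2}$. It stays at $n^{-0.2}$ until $T=n^{0.5}$. It then decreases like $n^{0.3}/T$ and reaches the classical rate $n^{-0.5}$ at $T=n^{0.8}$.

## 4 Conclusion

We have determined the risk of node regression on smooth LPMs at every query budget, up to logarithmic factors. Local averaging is optimal along the whole curve, provided that the nodes to be averaged are chosen adaptively. Since TNW runs in time nearly linear in its budget, the same curve describes running time under this form of access.

Several cases are not covered. We have not optimized the logarithmic factors, and the degrees must grow polynomially. Discontinuous links carry more information per edge and should have a different curve. Finally, we do not treat unit-cost degree queries, which for some links reveal information about positions directly.

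## Appendix: Proofs

### A. Analysis of TNW

By Chernoff bounds on dyadic cubes, w.o.p.

$$\#\{j:\|x_j-x\|\le r\}\asymp nr^d\quad\text{for all }x\in Q\text{ and }(\lambda/n)^{1/d}\le r\le\sqrt d.\tag{7}$$

We fix such positions. Since $N\ge n^\nu$, (7) applies to radii of order $h$. Summing over shells gives $\sum_je^{-c\|x-x_j\|/h}\lesssim N$. Define

$$w(x)=\frac1N\sum_jW(x,x_j),\qquad W_1(x,z)=\frac{W(x,z)}{w(x)},\qquad W_{s+1}(x,z)=\frac1N\sum_jW_s(x,x_j)W_1(x_j,z).$$

By Assumption 2 there is $c_0\in(0,1)$ such that $W(x,z)\ge1/(2\kappa)$ when $\|x-z\|\le2c_0h$. Hence $w\asymp1$, and $W_\ell(x,z)\gtrsim1$ when $\|x-z\|\le c_0h$.

The *Gram kernel* of a kernel $F$ is $G(x,z)=N^{-1}\sum_jF(x,x_j)F(z,x_j)$.

**Lemma 13 (Coordinates).** *Let $G$ be the Gram kernel of $W$ or of $W_\ell$. There are constants $R,c_1$ such that, if a finite set $Y\subset Q$ meets every ball of radius $c_1h$ centered within $Rh$ of $x_0$, then*

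$$\max_{z\in Y}|G(x,z)-G(x_0,z)|\asymp\rho(x,x_0)\qquad\text{for all }x\in Q.$$

**Proof.** Call a kernel *localized* if it satisfies condition 2 of Assumption 2 with some constant. This property is preserved by transposition, by multiplication by powers of $w(x)$ and $w(z)$, and by the composition $N^{-1}\sum_jF(x,x_j)F'(x_j,z)$. All kernels in this proof are therefore localized.

For a localized $F$, put $g=F(x,\cdot)-F(x',\cdot)$ and $\rho=\rho(x,x')$. The mean value theorem gives

$$|g(z)|+h\|\nabla g(z)\|\lesssim\rho\,\big(e^{-c\|z-x\|/h}+e^{-c\|z-x'\|/h}\big).\tag{8}$$

Let $\|g\|_N^2=N^{-1}\sum_jg(x_j)^2$. By (8), $\|g\|_N^2\lesssim\rho\sup|g|\lesssim\rho^2$. If $\sup|g|\gtrsim\rho$, then $|g|\gtrsim\rho$ on a ball of radius $ch$ centered within $Ch$ of $x$ or $x'$, and (7) gives $\|g\|_N\gtrsim\rho$. The conditions $\sup|g|\gtrsim\rho$ and $\|g\|_N\gtrsim\rho$ are thus equivalent. Call $F$ *separating* if they hold for all $x,x'$. By Assumption 2, $W$ and $W_1$ are separating.

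*The Gram kernel of a separating kernel is separating.* Let $G$ be the Gram kernel of $F$, and put

$$\tilde g(z)=G(x,z)-G(x',z)=\frac1N\sum_jg(x_j)F(z,x_j).$$

Then $\tilde g(x)-\tilde g(x')=\|g\|_N^2\gtrsim\rho^2$, which suffices if $\rho=1$. If $\rho<1$, some partial derivative of $\tilde g$ has size $\gtrsim\rho/h$ at a point between $x$ and $x'$. The second derivatives of $\tilde g$ are $O(\rho/h^2)$. Moving by $ch$ along that coordinate therefore changes $\tilde g$ by $\gtrsim\rho$, so $\sup|\tilde g|\gtrsim\rho$.

*The kernel $W_\ell$ is separating.* The kernel $W_2(x,z)/w(z)$ is the Gram kernel of $W_1(x,z)/\sqrt{w(z)}$, so $W_2$ is separating. Let $g_s$ be the row vector $\big(W_s(x,x_j)-W_s(x',x_j)\big)_j$. Then $g_{s+1}=g_s\bar P$, where $\bar P_{ij}=W_1(x_i,x_j)/N$. This map is self-adjoint for the norm $\|g\|_w^2=N^{-1}\sum_jg_j^2/w(x_j)$, which is equivalent to $\|\cdot\|_N$. Hence $\|g_s\|_w^2\le\|g_{s-1}\|_w\|g_{s+1}\|_w$, and

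$$\|g_\ell\|_w\ge\|g_1\|_w\big(\|g_2\|_w/\|g_1\|_w\big)^{\ell-1}\gtrsim\rho.$$

Both kernels $G$ of the statement are therefore separating. The upper bound of the lemma follows from (8). For the lower bound, take $x'=x_0$ and note that $G(x_0,x_0)\gtrsim1$. If $\|x-x_0\|\ge R_1h$ for a large constant $R_1$, localization gives $|\tilde g(x_0)|\gtrsim1$. Otherwise $|\tilde g|\gtrsim\rho$ at a point within $(R_1+C)h$ of $x_0$. In both cases (8) extends the bound to a ball of radius $c_1h$, and this ball meets $Y$. ∎

Let $\hat d_i$ be the degree of $i$, and let $\hat P$ be the transition matrix of the random walk on the graph.

**Lemma 14 (Jumps).** *W.o.p. every edge has length at most $\lambda h$, and for all $i,j$,*

$$\hat d_i=Dw(x_i)(1+O(\eta)),\qquad N\hat P^\ell_{ij}=W_\ell(x_i,x_j)+O(\eta).$$

**Proof.** The bound on lengths follows from the decay of $W$, and the bound on degrees from Bernstein's inequality. Put

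$$E_{ij}=\frac{A_{ij}-\alpha W(x_i,x_j)}{Dw(x_i)}.$$

Entry by entry, $\hat P=(1+O(\eta))(\bar P+E)$. The entries are nonnegative, so the same relation holds between the $\ell$-th powers. Also $N\bar P^\ell_{ij}=W_\ell(x_i,x_j)=O(1)$. It remains to show that every word of length $\ell$ in $\bar P$ and $E$, other than $\bar P^\ell$, has entries $O(\eta/N)$. The diagonal of $E$ is $O(1/N)$ and is absorbed in all the bounds below.

The matrix Bernstein inequality (Tropp, 2012) states that independent centered symmetric matrices $X_k$ of size $n+1$ and norm at most $1$ satisfy

$$\mathbb P\Big(\big\|\textstyle\sum_kX_k\big\|\ge t\Big)\le2(n+1)\exp\Big(-\frac{t^2}{2v+2t/3}\Big),\qquad v=\big\|\textstyle\sum_k\mathbb EX_k^2\big\|.$$

For $A-\mathbb EA$ we have $v\lesssim D$, so $\|E\|\lesssim\eta$ w.o.p. The entries of $E^\ell$ are then at most $(C\eta)^\ell\le\eta/N$, by the choice of $\ell$.

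Every other word contains $E\bar P$ or $\bar PE$ as a factor. An entry of either matrix is a sum of independent terms of size $O(1/(DN))$ and total variance $O(1/(DN^2))$. It is therefore $O(\eta/N)$ w.o.p. The absolute row and column sums of $\bar P$ and $E$ are $O(1)$, so the remaining factors preserve this bound. ∎

We now also fix the graph. In particular,

$$\hat P^\ell_{ij}\lesssim1/N\ \text{ for all }i,j,\qquad\hat P^\ell_{ij}\gtrsim1/N\ \text{ if }\|x_i-x_j\|\le c_0h.\tag{9}$$

Divide $Q$ into equal cubic cells of side $\asymp h$, so small that points in touching cells are within $c_0h/2$ of each other. Each cell holds $\asymp N$ nodes. By (9), a jump lands in any prescribed touching cell with probability $\gtrsim1$.

**Proof of Lemma 6.** Fix a ball of radius $c_1h/2$ centered within $Rh$ of $x_0$. By moving from cell to cell, one chain of Step 1 visits a node other than $0$ in this ball with probability $\gtrsim1$. Applying this to a net of boundedly many centers shows that w.o.p. the landmark positions satisfy the hypothesis of Lemma 13.

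Put $\theta=T_e/T$. Edge mode requires $\hat d_0>T$, so there $T\lesssim D$ and $\theta\asymp\alpha$. If $\hat d_0\ge2T$, edge mode is chosen w.o.p. So in walk mode $T\gtrsim D$ and $\theta\asymp\min\{1,T/N\}$.

In a call $\mathrm{Keep}(S,m)$ we have $t\le T$ and $\theta t\ge T_e/m$. We may assume $\theta t\ge\lambda^2$, since otherwise the claimed bound exceeds $1$. Put $e=\eta+\lambda/\sqrt{\theta t}$.

*Edge mode.* Let $G$ be the Gram kernel of $W$. W.o.p. over the graph, all pairs $i\ne b$ have

$$\alpha D\,G(x_i,x_b)+O\big(\sqrt{\alpha D\lambda}+\lambda\big)$$

common neighbors. The mean of $\hat G_t(i,b)$ is this number divided by $\hat d_b$. Since $\alpha D\gtrsim\theta t\ge\lambda^2$, the mean is $O(\alpha)$. Bernstein's inequality then gives, w.o.p.,

$$\alpha^{-1}\hat G_t(i,b)=G(x_i,x_b)/w(x_b)+O(e).$$

*Walk mode.* Let $G$ be the Gram kernel of $W_\ell$. Given $\mu_b$, the mean of $N\hat G_t(i,b)$ is $\sum_j\mu_b(j)N\hat P^\ell_{ij}$. By (9), Hoeffding's inequality and Lemma 14, w.o.p. this equals

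$$N\sum_j\hat P^\ell_{bj}\hat P^\ell_{ij}+O\big(\sqrt{\lambda/T}\big)=G(x_i,x_b)+O(e).$$

Also w.o.p. $\max_jN\mu_b(j)\lesssim1+N\lambda/T\lesssim\lambda/\theta$. Thus $N\hat G_t(i,b)$ averages $t$ independent variables in $[0,C\lambda/\theta]$ with mean $O(1)$. By Bernstein's inequality, $N\hat G_t(i,b)=G(x_i,x_b)+O(e)$ w.o.p.

In both modes, Lemma 13 shows that after a common rescaling the score of $i$ lies between $c\rho_i-Ce$ and $C\rho_i+Ce$. The lemma follows. ∎

**Proof of Lemma 7.** We first prove a coarse bound, and then refine it when $m$ is small.

*Coarse bound.* Imagine that all arcs of Step 4 are drawn. W.o.p. every node has an arc into each touching cell. Consider a set of $s$ nodes forming at most a quarter of a cell, and expose its $\lambda s$ arcs one by one. Until $s$ new nodes of the cell have been reached, each arc reaches a new one with probability $\gtrsim1$, by (9). The set therefore fails to double with probability at most $e^{-c\lambda s}$. There are at most $(n+1)^s$ such sets, so w.o.p. all of them double.

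It follows that paths of $k+O(\log n)$ arcs from $0$ reach a quarter of every cell within $k$ cells of $x_0$. That is $\gtrsim\min\{n,Nk^d\}$ nodes. Take $k=\lceil C(m/N)^{1/d}\rceil$ and recall that a jump has length at most $\ell\lambda h$. The first $m$ nodes of the search then exist and lie within

$$C\lambda^2\big(h+(m/n)^{1/d}\big)\tag{10}$$

of $x_0$. The same bound holds for all tournament candidates, and hence for $S_m$.

Put $\epsilon=(m/N)^{1/d}+D^{-1/2}+(m/T_e)^{1/\bar d}$, so that $r(m)\ge h\min\{1,\epsilon\}$. Let $C_2\ge4$ be a constant, chosen below. If $\epsilon\ge\lambda^{-C_2}$, then (10) proves the lemma. Assume from now on that $\epsilon<\lambda^{-C_2}$.

*A suitable tournament.* Put $\epsilon_1=\lambda^3\epsilon\le c_0$, and call $i$ *good* if $\rho_i\le\epsilon_1$. Choose $M$ with

$$\lambda m\le M\epsilon_1^d<2\lambda m.$$

Then $m\le M\le m/\epsilon^{\bar d}\le T$, so this tournament is run. By (7) there are $\asymp N\epsilon_1^d\ge\lambda^3m$ good nodes, which is much more than $m+|Z|+1$. Until $m$ good candidates have been collected, each jump therefore supplies a new one with probability $\gtrsim\epsilon_1^d$. So w.o.p. $S^M_M$ contains $m$ good nodes. By (7), (9) and Chernoff bounds at dyadic radii, w.o.p. also

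$$\#\{j\in S^M_M:\rho_j\le s\}\lesssim M\min\{1,s\}^d\qquad\text{for all }s\ge\epsilon_1.\tag{11}$$

*Early rounds.* Suppose that a good node is discarded in a round that keeps $k\ge m$ nodes. Put $v=\lambda\sqrt{k/T_e}\le\lambda\sqrt{k/m}\,\epsilon^{\bar d/2}$. Since $\eta\le\epsilon_1$, Lemma 6 and (11) give

$$k\lesssim M\epsilon_1^d+M\min\{1,v\}^d.$$

If $d\ge2$, the last term is at most $Mv^2\le2\lambda^{3-3d}k$. If $d=1$, it is at most $Mv\le2\sqrt{km}/\lambda$. In both cases it is at most $2k/\lambda$, so $k\lesssim\lambda m$. Thus all good candidates survive until only $O(\log\lambda)$ rounds remain before size $m$.

*Late rounds.* In these rounds, and in the call of Step 5, we have $\eta+v\le\epsilon_1$. Suppose that the input of such a call contains $m$ nodes with $\rho_i\le s$, where $s\ge\epsilon_1$. Either they are all kept, or Lemma 6 shows that all kept nodes have $\rho_j\le2C_1s$. In both cases the output contains $m$ nodes with $\rho_j\le2C_1s$.

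Hence the pool has at least $m$ nodes, and every $j\in S_m$ satisfies

$$\rho_j\le(2C_1)^{O(\log\lambda)}\epsilon_1\le\lambda^{C_3}\epsilon,$$

with $C_3$ independent of $C_2$. Choose $C_2=C_3+4$. Then $\rho_j<1$, so $\|x_j-x_0\|=h\rho_j\le\lambda^{C_3}r(m)$. ∎

### B. Simulating the queries

In this section we write $A_{ij}=U_{ij}B_{ij}$, where $U_{ij}\sim\mathrm{Ber}(\alpha)$ and $B_{ij}\sim\mathrm{Ber}(W(x_i,x_j))$. These variables are indexed by unordered pairs and are independent given the positions. We condition on $x_0$.

**Proof of Lemma 9.** Divide $Q$ into cells of side $1/\lceil1/h\rceil$. Reveal the cell of every node and all the $U_{ij}$. Their joint law does not depend on $f$. Call $j$ a *potential neighbor* of $i$ if $U_{ij}=1$ and their cells are within distance $\lambda h$.

W.o.p. all neighbors are potential neighbors, every node has $\gtrsim D$ neighbors, and every node has $O(\lambda^dD)$ potential neighbors. A neighbor query at $i$ can then be answered by drawing uniform potential neighbors $j$ until $B_{ij}=1$. W.o.p. this takes $O(\lambda^{d+1})$ draws. So, up to an event of probability $o(1)$, the estimator can be simulated by reading $O(\lambda^{d+1}T)$ labels and bits $B_{ij}$.

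For bumps, reveal $(x_i,y_i)$ when a node $i\ne0$ is first involved in a read. Given the past, $x_i$ is uniform in its cell, so by (3) this costs $\mathsf H^2\lesssim h^{-d}\gamma^2q^{-d}=\zeta$. The bits have the same conditional law under both hypotheses.

For waves, reveal $(u_i,y_i)$ instead. The map (5) preserves each cell, because $q$ is a multiple of $\lceil1/h\rceil$. So $(u_i,y_i)$ is uniform on the product of the cell and $\{-1,1\}$ under both hypotheses. By (4), each bit then costs $O(\Delta^2/h^2)=O(\zeta)$.

The chain rule concludes the proof in both cases. ∎

**Proof of Lemma 10.** Put $\bar w=1/(2\varphi_h(0))\asymp h^d$, so that $W(x,z)=\bar w\varphi_h(z-x)$.

*Clocks.* Attach an independent rate-one Poisson process $\Pi_{ij}$ to every ordered pair, and a clock $t_i$, initially $0$, to every node. To answer a neighbor query at $i$, advance $t_i$ to the next point of some $\Pi_{ij}$ with $A_{ij}=1$, and return $j$. This produces independent uniform neighbors. Say that the pair $\{i,j\}$ *rings* when $U_{ij}=1$ and either $t_i$ reaches a point of $\Pi_{ij}$ or $t_j$ reaches a point of $\Pi_{ji}$.

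We abort if $\sum_it_i$ reaches $t_{\max}=C_0T/D$. W.o.p. all degrees are $\gtrsim D$. By Markov's inequality, the probability of aborting is at most $1/100$ for a large constant $C_0$.

*The undiscovered nodes.* Let $S$ consist of $0$ and the nodes that have appeared in a query or an answer, so that $|S|\le2T+1$. The *record* of $j\notin S$ consists of $x_j$, $y_j$ and the variables $U_{ij},B_{ij},\Pi_{ij},\Pi_{ji}$ for $i\in S$. Call a record *silent* if no pair $\{i,j\}$ with $B_{ij}=1$ has rung.

The past constrains an undiscovered node only by requiring that its record be silent. So, given the past and all variables internal to $S$, the records are independent, and each has its prior law conditioned on silence. The prior probability of silence is

$$\pi=\int\prod_{i\in S}\sigma_i(z)\,dz,\qquad\sigma_i(z)=1-\alpha W(x_i,z)(1-e^{-t_i}).$$

We have $1-\pi\le\alpha\bar wt_{\max}=O(T/n)$, so $\pi\ge1/2$. While $t_i$ advances, an undiscovered node with position in $dz$ becomes the answer at rate

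$$\frac{n+1-|S|}{\pi}\ \alpha\bar w\,e^{-t_i}\,\varphi_h(z-x_i)\prod_{i'\in S\setminus\{i\}}\sigma_{i'}(z)\,dz.\tag{12}$$

*The simulator.* Each node of $S$ is represented by a vertex of the tree. The simulator draws the variables $U$ and $\Pi$ itself. It evaluates $B_{ij}$ by a single test, and only when needed: when the pair rings, or when the pair is the subject of an edge query and $U_{ij}=1$. This handles all events internal to $S$.

To *screen* a new vertex, draw its variables $U,\Pi$ with the nodes of $S$, and test the pairs that have already rung. The vertex passes if all these tests return $0$. A *trial* creates a vertex with uniform position and screens it. A trial passes with probability $\pi$, and it then yields a silent record with the correct law.

The uniform position is obtained as the end of a chain of $n^3$ spawns from the root, whose intermediate labels are ignored. Since $h\ge1/n$, the error is $O(e^{-cn})$ in total variation. When a query names an undiscovered node, we repeat trials until one passes and assign that vertex to the node.

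It remains to produce the rate (12), although $\pi$ is unknown to the simulator. While $t_i$ advances, make proposals at the known rate $\lambda(n+1-|S|)\alpha\bar we^{-t_i}$. At each proposal:

1. Run trials until one passes, and let $\Gamma$ be their number. Discard these vertices. Continue with probability $\min\{\Gamma,\lambda\}/\lambda$.
2. Spawn a child of $i$ and screen it against $S\setminus\{i\}$.
3. If it passes, give it a uniform undiscovered name $j$ and return $j$. Set $U_{ij}=B_{ij}=1$, place the first point of $\Pi_{ij}$ at the current time, and draw the rest of $\Pi_{ij}$ and all of $\Pi_{ji}$ afresh.

We have $\mathbb E\min\{\Gamma,\lambda\}=(1-(1-\pi)^\lambda)/\pi$. The procedure therefore produces (12) up to a factor $1-O(2^{-\lambda})$, with the correct law for the record. The integral of (12) over space and time is $O(Dt_{\max})=O(T)$. So the simulated and true processes can be coupled to agree with probability $1-o(1)$.

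*The cost.* The expected number of proposals is $O(\lambda T)$. Since $\pi\ge1/2$, so is the expected number of screenings. Given the past, a screening uses at most $\alpha t_{\max}=O(T/N)$ tests in expectation.

Now consider a pair inside $S$ that has neither rung nor been the subject of an edge query. Given the past, it has $U_{ij}=1$ with probability

$$\frac{\alpha e^{-t_i-t_j}}{1-\alpha+\alpha e^{-t_i-t_j}}\le\alpha.$$

Edge queries thus cause at most $\alpha T$ tests in expectation. Rings of such pairs occur at total rate at most $\alpha|S|$, so they cause at most $\alpha(2T+1)t_{\max}=O(T^2/N)$ tests in expectation.

In total, the expected number of tests is $O(\alpha T+\lambda T^2/N)=O(\lambda T_e)$, and the expected number of spawns is $O(\lambda Tn^3)=O(n^4)$. Abort before exceeding $C\lambda T_e$ tests or $n^5$ spawns. By Markov's inequality, the total error is below $1/10$ for large $C$. ∎

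### C. Examples of links

For the links named in Section 1.1, conditions 1 and 2 of Assumption 2 follow by differentiation. These links are translation invariant, so $W(x,\cdot)$ and $W(x',\cdot)$ have the same supremum. Put $g=W(x,\cdot)-W(x',\cdot)$. By the triangle inequality,

$$\sup|g|\le2\sup|W(x,\cdot)-tW(x',\cdot)|,$$

so it suffices to check condition 3 for $t=1$.

There is an integer $k_0\asymp1/h$ such that the Fourier coefficients of the link at $ke_s$ are $\gtrsim h^d$ for $1\le k\le k_0$ and $1\le s\le d$. For the Gaussian link take $k_0=\lceil1/h\rceil$. For a compactly supported profile and small $h$ take $k_0=\lfloor c/h\rfloor$.

Let $v\in(0,1/2]$ be the largest coordinate distance between $x$ and $x'$, and put $k=\min\{k_0,\lfloor1/(2v)\rfloor\}$. The corresponding Fourier coefficient of $g$ gives

$$\int|g|\gtrsim h^d\sin(\pi kv)\gtrsim h^d\rho(x,x').$$

On the other hand, (8) gives $\int|g|\le\sqrt{\sup|g|}\int\sqrt{|g|}\lesssim h^d\sqrt{\rho(x,x')\sup|g|}$. Hence $\sup|g|\gtrsim\rho(x,x')$. ∎

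## References

- E. Arias-Castro, A. Channarond, B. Pelletier and N. Verzelen. On the estimation of latent distances using graph distances. *Electronic Journal of Statistics*, 2021.
- C. Borgs, J. Chayes, C. E. Lee and D. Shah. Thy friend is my friend: iterative collaborative filtering for sparse matrix estimation. *NeurIPS*, 2017.
- A. Chiplunkar, M. Kapralov, S. Khanna, A. Mousavifar and Y. Peres. Testing graph clusterability: algorithms and lower bounds. *FOCS*, 2018.
- V. Dani, J. Díaz, T. P. Hayes and C. Moore. Reconstruction of random geometric graphs: breaking the Ω(r) distortion barrier. arXiv:2107.14323, 2021.
- C. Giraud, Y. Issartel and N. Verzelen. Localization in 1D non-parametric latent space models from pairwise affinities. arXiv:2108.03098, 2021.
- M. Gjorgjevski, N. Keriven, S. Barthelmé and Y. De Castro. Node regression on latent position random graphs via local averaging. arXiv:2410.21987, 2024; *JMLR* 27(88), 2026.
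- G. Gluch, M. Kapralov, S. Lattanzi, A. Mousavifar and C. Sohler. Spectral clustering oracles in sublinear time. *SODA*, 2021.
- A. Goldenshluger and A. Nemirovski. On spatially adaptive estimation of nonparametric regression. *Mathematical Methods of Statistics*, 1997.
- O. Goldreich and D. Ron. Property testing in bounded degree graphs. *Algorithmica*, 2002.
- W. Hamilton, R. Ying and J. Leskovec. Inductive representation learning on large graphs. *NeurIPS*, 2017.
- P. Hoff, A. Raftery and M. Handcock. Latent space approaches to social network analysis. *JASA*, 2002.
- H. Huang, P. Jiradilok and E. Mossel. Reconstructing Riemannian metrics from random geometric graphs. arXiv:2511.05434, 2025.
- H. Huang, P. Jiradilok and E. Mossel. Denoising distances beyond the volumetric barrier. arXiv:2604.00432, 2026.
- M. Kapralov, E. Kochetkova and W. Wrzos-Kaminska. Spectral clustering in birthday paradox time. arXiv:2601.05883, 2026.
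- Z. Karnin, T. Koren and O. Somekh. Almost optimal exploration in multi-armed bandits. *ICML*, 2013.
- T. Kaufman, M. Krivelevich and D. Ron. Tight bounds for testing bipartiteness in general graphs. *SIAM Journal on Computing*, 2004.
- D. LeJeune, R. Baraniuk and R. Heckel. Adaptive estimation for approximate k-nearest-neighbor computations. *AISTATS*, 2019.
- L. Li, K. Jamieson, G. DeSalvo, A. Rostamizadeh and A. Talwalkar. Hyperband: a novel bandit-based approach to hyperparameter optimization. *JMLR*, 2018.
- X. Mao, D. Chakrabarti and P. Sarkar. Consistent nonparametric methods for network assisted covariate estimation. *ICML*, 2021.
- C. J. Stone. Optimal global rates of convergence for nonparametric regression. *Annals of Statistics*, 1982.
- J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.
- Y. Zhang, E. Levina and J. Zhu. Estimating network edge probabilities by neighbourhood smoothing. *Biometrika*, 2017.
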